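# STRICT CONVEXITY AND THE LIMITS OF A HYBRID SUBGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper determines the feasible sets on which the hybrid subgradient algorithm of Yu and Liou always works. Let $C$ be a closed convex set with dense affine hull in a separable Hilbert space. We prove that their strong convergence theorem holds on $C$ if and only if $C$ is strictly convex. On every other such set, including every planar polygon, we construct a convex minimization problem, a nonexpansive operator fixing its unique solution, and an initial point in the ambient space for which every choice of subgradients leads to a non-solution. The construction works for all admissible parameters and for every modulus of continuity weaker than the Lipschitz one. In finite dimensions, replacing the operator by the identity restores convergence, with no bound assumed on the subgradients.

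Keywords: Equilibrium problem, fixed point, shrinking projection, unbounded subgradients, strictly convex set, counterexample.

MSC2010: 47J25, 65K10, 90C25, 90C33.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is a nonempty closed convex set whose affine hull is dense in $H$. Given $f:C\times C\to\mathbb R$ and $S:C\to C$, we consider the problem

$$\text{find } x\in C \text{ such that } Sx=x \text{ and } f(x,y)\ge0,\ \forall y\in C. \tag{1}$$

The two requirements define the sets $Fix(S)$ and $Sol(f,C)$, and we write $\Omega$ for their intersection. We use the following terms.

- $C$ is *strictly convex* if the open segment between any two distinct points of $C$ lies in $\operatorname{int}C$.
- A *modulus* is a continuous, concave, increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We put $\omega'(0)=\lim_{r\downarrow0}\omega(r)/r\in(0,\infty]$.
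- $f$ is *$\omega$-continuous* if for each bounded $Q\subset C$ there is a constant $A$ such that
$$|f(x,y)-f(x,y')|\le A\,\omega(\|y-y'\|),\quad\forall x,y,y'\in Q.$$

Thus $\omega'(0)<\infty$ is the Lipschitz case.

Linesearch methods for pseudomonotone equilibrium problems were developed by Quoc, Muu and Nguyen ([10]). They were combined with fixed point iterations by Anh and Hien ([1]), Vuong, Strodiot and Nguyen ([12]), and Nguyen, Strodiot and Nguyen ([9]). Deng, Hu and Fang ([4]) treated nonmonotone problems. The usual proofs need bounded subgradients along the iterates. The bound is obtained by working with a bifunction that is convex in its second variable on an open set containing $C$, or on all of $H$; see [4, 12].

Yu and Liou ([13]) combined a linesearch step with an Ishikawa step ([8]) and the shrinking projection of Takahashi, Takeuchi and Kubota ([11]). Their bifunction is defined only on $C\times C$, and its subdifferential is taken relative to $C$. Their Theorem 3.1 asserts strong convergence to the point of $\Omega$ nearest to the initial point. However, the boundedness of subgradients claimed in the proof of their Proposition 3.4 does not follow from these hypotheses.

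This alone does not decide whether the theorem is true. Grimmer ([7]) showed that subgradient methods for minimization can converge without Lipschitz continuity. Zhu, Zhang and Xia ([14]) studied the breakdown of the projected subgradient method at boundary points where no subgradient exists, but such points are excluded in [13].

The purpose of this paper is to decide the question for every $C$ in a separable space. The theorem of [13] holds exactly when $C$ is strictly convex. If one restricts to $\omega$-continuous bifunctions and uses subgradients of least norm, it holds exactly when $C$ is strictly convex or $\omega'(0)<\infty$. No other choice of subgradients or admissible parameters enlarges this range (Theorem 3.1). Sufficiency follows familiar lines, and the main contribution is the construction of counterexamples on all remaining sets. We also prove convergence on every $C$ when $\dim H<\infty$ and $S=I$ (Theorem 3.2). In finite dimensions, therefore, adding a redundant fixed point constraint can destroy convergence to a solution.

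## 2. Notations and Lemmas

We write $P_C$ for the metric projection, $N_C(x)$ for the normal cone, $\mathbb B(x,r)$ for a closed ball, and $r_+=\max\{r,0\}$. As in [13],

$$\partial_2f(z,z)=\{g\in H:\ f(z,y)\ge f(z,z)+\langle g,y-z\rangle,\ \forall y\in C\}.$$

Fix $L\ge1$. A pair $(f,S)$ is *admissible* if $\Omega\ne\emptyset$ and the following hypotheses of [13] hold:

- (f1) $f(x,x)=0$ for $x\in C$;
- (f2) $f(x,p)\le0$ for $x\in C$ and $p\in Sol(f,C)$;
- (f3) $f$ is jointly sequentially weakly continuous on $C\times C$;
- (f4) each $f(x,\cdot)$ is convex and subdifferentiable, relative to $C$, at every point of $C$;
- (S) $S$ is $L$-Lipschitz and pseudocontractive, the latter meaning $\|Sx-Sy\|^2\le\|x-y\|^2+\|(x-Sx)-(y-Sy)\|^2$ on $C$.

Nonexpansive operators satisfy (S). By (f3) and weak compactness, $f$ is bounded on bounded subsets of $C\times C$.

The first lemma is Ishikawa's computation ([8]) for Lipschitz operators.

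**Lemma 2.1.** *Let $S$ satisfy (S), $p\in Fix(S)$, $x\in C$ and $0<\delta\le\sigma<1$. Put $w=(1-\sigma)x+\sigma Sx$ and $v=(1-\delta)x+\delta Sw$. Then $\|v-x\|\le(1+L)\|x-Sx\|$ and*
$$\|v-p\|^2\le\|x-p\|^2-\delta\sigma(1-2\sigma-\sigma^2L^2)\|x-Sx\|^2.$$

*Proof.* The first bound follows from the triangle inequality. Expanding squared norms of convex combinations gives
$$\|w-p\|^2\le\|x-p\|^2+\sigma^2\|x-Sx\|^2,$$
$$\|w-Sw\|^2\le(1-\sigma)\|x-Sw\|^2-\sigma(1-\sigma-\sigma^2L^2)\|x-Sx\|^2.$$
By (S), the sum of the right-hand sides bounds $\|Sw-p\|^2$. Insert this in
$$\|v-p\|^2=(1-\delta)\|x-p\|^2+\delta\|Sw-p\|^2-\delta(1-\delta)\|x-Sw\|^2$$
and use $\delta\le\sigma$. □

**Lemma 2.2** ([2, Chapter 12])**.** *Let $\varphi:C\to\mathbb R$ be continuous and convex, $\lambda>0$ and $v\in H$. The unique minimizer $y$ of $\varphi+\frac1{2\lambda}\|\cdot-v\|^2$ on $C$ is characterized by*
$$\lambda(\varphi(w)-\varphi(y))\ge\langle v-y,w-y\rangle,\quad\forall w\in C. \tag{2}$$
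*If $y'$ corresponds to $v'$, then $\|y-y'\|^2\le\langle y-y',v-v'\rangle$.*

**Lemma 2.3.** *If closed convex sets $C_k$ decrease to $C_\infty\neq\emptyset$, then $x^k=P_{C_k}[x^0]$ converges strongly to $P_{C_\infty}[x^0]$.*

*Proof.* This standard fact follows from $\|x^k-x^0\|\le\operatorname{dist}(x^0,C_\infty)$ and $\|x^j-x^k\|^2\le\|x^j-x^0\|^2-\|x^k-x^0\|^2$ for $j\ge k$. □

**Lemma 2.4.** *Let $\omega'(0)=\infty$ and $M,\eta>0$. For all small $\epsilon>0$, we have $\min\{\epsilon,Mr\}\le\eta\,\omega(r)$ for every $r\ge0$.*

*Proof.* Choose $r_0>0$ with $Mr\le\eta\omega(r)$ on $[0,r_0]$, and take $\epsilon\le\eta\omega(r_0)$. □

**Lemma 2.5.** *Let $H$ be separable and let $C$ fail to be strictly convex. After a translation and a dilation, there is a unit vector $e$ with $[-e,e]\subset C$ such that the following holds.*

(a) *If $\operatorname{int}C\ne\emptyset$, there is a unit vector $n\perp e$ such that $\langle n,\cdot\rangle\ge0$ on $C$ and $se+tn\in\operatorname{int}C$ for $|s|\le1$, $0<t\le1$.*

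(b) *If $\operatorname{int}C=\emptyset$, then $N_C(\tau x)=\{0\}$ for $x\in C$, $0\le\tau<1$. Moreover, for each $z\in C$ and $\epsilon>0$ there is a continuous affine function $t$ with $\|\nabla t\|=1$, $t\ge0$ on $C$ and $t(z)\le\epsilon$.*

*Proof.* (a) Place the origin at a boundary point lying in an open segment of $C$, and let $e$ be the direction of this segment. The set $\operatorname{int}C$ meets $-N_C(0)$. Otherwise, separation gives $d\ne0$ such that $\langle d,\cdot\rangle$ is nonpositive on $C$ and nonnegative on $-N_C(0)$. Then $d\in N_C(0)$ and $\langle d,-d\rangle\ge0$, which is impossible.

Let $c$ be a point of the intersection and $n=c/\|c\|$. Then $\langle n,\cdot\rangle\ge0$ on $C$, so $n\perp e$. The triangle with apex $c$ over the segment lies in $\operatorname{int}C$, apart from its base. A large dilation gives the claim.

(b) Take a dense sequence $\{c_i\}$ in $C$ and weights $\alpha_i>0$ with $\sum\alpha_i=1$ and $\sum\alpha_i\|c_i\|<\infty$. Put $c=\sum\alpha_ic_i\in C$; this is the usual construction of a quasi-interior point ([3]). A normal at $c$ is orthogonal to every $c_i-c$, so it is zero. For $x\in C$ and $0\le\tau<1$, a normal at $(1-\tau)c+\tau x$ is also a normal at $c$, so it is zero too. Place the origin at the midpoint of $c$ and another point of $C$, dilate, and apply the same observation with $0$ in place of $c$.

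Finally, choose $w\notin C$ with $\|w-z\|\le\epsilon$, and put $t(x)=\langle P_C[w]-w,x-w\rangle/\|P_C[w]-w\|$. □

## 3. Main results

We first recall the algorithm and describe how it can fail. We then construct the counterexamples and deduce the characterization.

Fix $\gamma\in(0,2)$, $\mu\in(0,1)$ and sequences such that

(i) $0<\rho\le\lambda_k\le1$;

(ii) $0<\underline\delta<\delta_k<\overline\delta<\sigma_k<\overline\sigma<\dfrac1{\sqrt{1+L^2}+1}$;

(iii) $0<\inf_k\gamma_k\le\sup_k\gamma_k<2$.

These are the conditions of [13], with (iii) imposed from the first step. Note that $\delta_k<\sigma_k<1/2$.

**Algorithm 3.1** ([13])**.** *Step 1. Choose $x^0\in H$. Put $C_1=C$, $x^1=P_C[x^0]$ and $k=1$.*

*Step 2. Put $v^k=(1-\delta_k)x^k+\delta_kS[(1-\sigma_k)x^k+\sigma_kSx^k]$.*

*Step 3. Let $y^k$ minimize $f(v^k,\cdot)+\frac1{2\lambda_k}\|\cdot-v^k\|^2$ on $C$. Let $\mu_k$ be the largest of $\mu,\mu^2,\dots$ for which $z^k=(1-\mu_k)v^k+\mu_ky^k$ satisfies*
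$$f(z^k,y^k)+\frac\gamma{2\lambda_k}\|v^k-y^k\|^2\le0. \tag{3}$$

*Step 4. If $0\in\partial_2f(z^k,z^k)$, put $g^k=0$ and $u^k=z^k$. Otherwise choose $g^k\in\partial_2f(z^k,z^k)$ and put*
$$u^k=P_C\Big[v^k-\frac{\gamma_k\theta_k}{\|g^k\|^2}g^k\Big],\qquad\theta_k=-\frac{\mu_k}{1-\mu_k}f(z^k,y^k). \tag{4}$$

*Step 5. Put $C_{k+1}=\{w\in C_k:\|u^k-w\|\le\|x^k-w\|\}$ and $x^{k+1}=P_{C_{k+1}}[x^0]$. Increase $k$ by one and go to Step 2.*

A *run* is a sequence $\{x^k\}$ obtained from some choice of the $g^k$. The *least-norm run* always uses the subgradient of least norm.

**Proposition 3.1.** *For an admissible pair, every run is well defined and $\Omega\subset C_\infty:=\bigcap_kC_k$. The sequences $\{x^k\}$, $\{v^k\}$, $\{u^k\}$ converge strongly to $\bar x=P_{C_\infty}[x^0]$, and $\bar x\in Fix(S)$. If $\bar x\in Sol(f,C)$, then $\bar x=P_\Omega[x^0]$.*

*Proof.* We follow the estimates of [13]. If $v^k=y^k$, then (2) gives $v^k\in Sol(f,C)$, and $u^k=z^k=v^k$. Otherwise (2) gives $f(v^k,y^k)\le-\|v^k-y^k\|^2/\lambda_k$. The linesearch then stops by continuity, $\theta_k>0$, and $0\notin\partial_2f(z^k,z^k)$. Moreover,
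$$\langle g^k,v^k-z^k\rangle=\frac{\mu_k}{1-\mu_k}\langle g^k,z^k-y^k\rangle\ge\theta_k.$$
Hence, for every $w\in C$ with $\langle g^k,w-z^k\rangle\le0$,
$$\|u^k-w\|^2\le\|v^k-w\|^2-\gamma_k(2-\gamma_k)\frac{\theta_k^2}{\|g^k\|^2}. \tag{5}$$
By (f2), this applies to every $p\in\Omega$. With Lemma 2.1, it gives $\Omega\subset C_k$ for all $k$.

Lemma 2.3 yields $x^k\to\bar x$. Since $x^{k+1}\in C_{k+1}$, we have $\|u^k-x^k\|\le2\|x^{k+1}-x^k\|\to0$. Thus $\|x^k-p\|^2-\|u^k-p\|^2\to0$ for $p\in\Omega$. Lemma 2.1 and (5) now give
$$\|x^k-Sx^k\|\to0,\qquad\|v^k-x^k\|\to0,\qquad\theta_k/\|g^k\|\to0, \tag{6}$$
where the quotient is read as zero if $v^k=y^k$. So $\bar x\in Fix(S)$. The last assertion follows from $\Omega\subset C_\infty$. □

**Proposition 3.2.** *Suppose that $\bar x\notin Sol(f,C)$ in Proposition 3.1. Then $\|g^k\|\to\infty$. Moreover, $\{z^k\}$ is bounded and has a strong cluster point in an open segment joining two distinct points of $C$.*

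*Proof.* Since $f$ is bounded on bounded sets, convexity gives a constant $A$ such that $f(v^k,y^k)\ge-A\|y^k-v^k\|$ whenever $\|y^k-v^k\|\ge1$. Also $f(v^k,y^k)\le-\|y^k-v^k\|^2$. So $\{y^k\}$ and $\{z^k\}$ are bounded.

From any subsequence extract a further one with $\lambda_k\to\lambda$ and $y^k\rightharpoonup\bar y$. By (2) and (f3),
$$\|y^k-\bar y\|^2\le\lambda_k\big(f(v^k,\bar y)-f(v^k,y^k)\big)+\langle v^k-\bar y,y^k-\bar y\rangle\to0.$$
Passing to the limit in (2), we get
$$\lambda\big(f(\bar x,w)-f(\bar x,\bar y)\big)\ge\langle\bar x-\bar y,w-\bar y\rangle,\quad\forall w\in C.$$
Since $\bar x\notin Sol(f,C)$, this forces $\bar y\ne\bar x$. Taking $w=\bar x$ gives $f(\bar x,\bar y)<-\frac\gamma{2\lambda}\|\bar x-\bar y\|^2$.

By continuity, one fixed power of $\mu$ passes the test (3) for all large $k$ in the subsequence. We may therefore assume that $\mu_k$ equals a constant $\bar\mu\in(0,1)$. Then $z^k\to(1-\bar\mu)\bar x+\bar\mu\bar y$, and $\liminf\theta_k>0$ by (3). By (6), $\|g^k\|\to\infty$ along this subsequence. The initial subsequence was arbitrary, so the proof is complete. □

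**Proposition 3.3.** *Let $(f,S)$ be admissible. If $C$ is strictly convex, every run converges strongly to $P_\Omega[x^0]$. On any $C$, the least-norm run does so if $f$ is $\omega$-continuous with $\omega'(0)<\infty$.*

*Proof.* Suppose that $\bar x\notin Sol(f,C)$. If $C$ is strictly convex, Proposition 3.2 gives $r>0$ with $\mathbb B(z^k,r)\subset C$ along a subsequence. There $r\|g^k\|\le f(z^k,z^k+rg^k/\|g^k\|)$ is bounded, a contradiction.

In the second case, the functions $f(z^k,\cdot)$ have a common Lipschitz constant $A$ on the sets $Q_k=C\cap\mathbb B(z^k,1)$. The function
$$y\mapsto\inf_{w\in Q_k}\{f(z^k,w)+A\|y-w\|\}$$
is convex and $A$-Lipschitz on $H$, and it agrees with $f(z^k,\cdot)$ on $Q_k$. By convexity, its subgradients at $z^k$ belong to $\partial_2f(z^k,z^k)$. Hence $\|g^k\|\le A$, again a contradiction. □

We turn to the counterexamples. Algorithm 3.1 and its hypotheses are invariant under a change of variables $x\mapsto\kappa x+c$, $\kappa>0$, provided $f$ is multiplied by $\kappa^2$. So is $\omega$-continuity, by concavity of $\omega$. We may thus use the coordinates of Lemma 2.5. Put
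$$s(x)=\langle e,x\rangle,\qquad p=-e,\qquad a=\frac5{\rho(1-\mu)},\qquad K=\frac{16(3a+5)}{(1-\mu)\underline\delta}.$$
Then $K\ge2a\ge10$, and
$$\mu_k=\mu\ \text{ and }\ 0<-f(z^k,y^k)\le3a+5\quad\Longrightarrow\quad\gamma_k\theta_k\le\underline\delta K/8. \tag{7}$$

Choose an orthonormal basis $\{e_i\}$ with $e_1=e$, and define a norm by $\|x\|_*^2=\sum_i4^{1-i}\langle x,e_i\rangle^2$. Then $|s(x)|\le\|x\|_*\le\|x\|$. The function $\|\cdot\|_*^2$ is sequentially weakly continuous and continuously differentiable, and its gradient at $x$ has norm at most $2\|x\|_*$.

Both examples use $f(x,y)=\varphi(y)-\varphi(x)$. For such a bifunction, (f1) and (f2) are automatic, and $Sol(f,C)$ is the set of minimizers of $\varphi$ on $C$.

**Proposition 3.4.** *Let $H$ be separable and $\omega'(0)=\infty$. Suppose that $C$ has nonempty interior and is not strictly convex. Then there are an admissible pair $(f,S)$ and $x^0\in H$ such that*

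(a) *$f(x,y)=\varphi(y)-\varphi(x)$ is $\omega$-continuous and $S$ is nonexpansive;*

(b) *$Sol(f,C)$ is a single point, which belongs to $Fix(S)$;*

(c) *every run converges strongly to a point outside $Sol(f,C)$.*

*Proof.* Use Lemma 2.5(a), and write $t(x)=\langle n,x\rangle$ and $x'=x-s(x)e-t(x)n$.

*The bifunction.* By Lemma 2.4, choose $\epsilon_j\in(0,1/j]$ with $\min\{\epsilon_j,(Kj+1)r\}\le\omega(r)$ for all $r\ge0$. On $C$ define
$$\ell_j(x)=\epsilon_j\Big(s(x)+\mu-\frac1j\Big)-Kj\,t(x),\qquad\psi=\sup_{j\ge1}(\ell_j)_+,$$
$$\varphi(x)=a|1+s(x)|+a\,t(x)+\|x'\|_*^2+\psi(x).$$
Since $t\ge0$ on $C$, we have
$$0\le(\ell_j)_+\le\epsilon_j(s+\mu)_+\quad\text{on }C. \tag{8}$$
Hence $\psi$ is the uniform limit of $\max\{0,\ell_1,\dots,\ell_J\}$ on bounded subsets of $C$. It is therefore convex and sequentially weakly continuous. At each point of $C$ it equals one of its affine minorants $0,\ell_1,\ell_2,\dots$, so it is subdifferentiable there.

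By (8) and the choice of $\epsilon_j$, on a bounded subset of $C$ all the functions $(\ell_j)_+$ have a common modulus $A\omega$. So does $\psi$. The other terms of $\varphi$ are Lipschitz on bounded sets. Thus $f$ is $\omega$-continuous and satisfies (f1)–(f4). Also $\varphi\ge0$ on $C$, with equality only at $p$.

*The operator.* Put
$$h(r)=\sup_{j\ge1}\frac{\epsilon_j}{Kj}\Big(r-\frac1j\Big)_+,\qquad\beta(r)=h\Big(\frac{1-\mu}2\min\{r,1\}\Big).$$
Both functions are nondecreasing and $\frac18$-Lipschitz. They vanish for $r\le0$ and are positive for $r>0$. For $x\in C$,
$$t(x)<h(s(x)+\mu)\quad\Longrightarrow\quad\psi(x)>0. \tag{9}$$
Define
$$Sx=\begin{cases}\max\{s(x),-1\}\,e,&s(x)\le0,\\ \beta(s(x))\,n,&s(x)\ge0.\end{cases}$$
This is a $1$-Lipschitz curve in $C$ composed with $s$. So $S$ is nonexpansive, and $Fix(S)=[p,0]$. This proves (a) and (b).

*The runs.* Take $x^0=e-n$, so that $x^1=e$. We show that if $x^k=s_ke$ with $0<s_k\le1$, then, for any choice of $g^k$,
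$$x^{k+1}=s_{k+1}e\quad\text{with}\quad0<s_{k+1}\le(1-\underline\delta/2)s_k. \tag{10}$$

Step 2 gives
$$v^k=(1-\delta_k)s_ke+\delta_k\beta((1-\sigma_k)s_k)\,n,\qquad0<t(v^k)\le\delta_ks_k/8.$$
Since $\lambda_ka\ge5$, every $w\in C$ satisfies
$$\langle v^k-p,w-p\rangle=(1+s(v^k))(1+s(w))+t(v^k)t(w)\le\lambda_k\varphi(w).$$
By (2), $y^k=p$. At $z=(1-\mu)v^k+\mu p$ we have
$$5/\rho=a(1-\mu)\le\varphi(z)\le3a+1.$$
As $\|v^k-p\|^2\le5$, the first trial in (3) succeeds. Thus $z^k=z$ and (7) applies.

Next, $s(z^k)+\mu=(1-\mu)(1-\delta_k)s_k$ lies between $(1-\mu)s_k/2$ and $s_k$. Therefore
$$0<t(z^k)<\beta(s_k)\le h(s(z^k)+\mu).$$
So $z^k\in\operatorname{int}C$, and $\psi(z^k)>0$ by (9). By (8), near $z^k$ the function $\psi$ is a maximum of finitely many $\ell_j$. Each $\ell_j$ active at $z^k$ is positive there, which forces $j>1/s_k$. The gradient of $\varphi-\psi$ at $z^k$ is $ae+an$. Consequently, every subgradient has the form
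$$g^k=\alpha e-Mn,\qquad\alpha>0,\qquad M\ge\frac K{s_k}-a\ge\frac K{2s_k}.$$

By (7), the vector subtracted from $v^k$ in (4) has length at most $\underline\delta s_k/4$. The point to be projected in (4) is therefore $(s_k-d)e+d'n$, where
$$0<d'\le\delta_ks_k\le d\le\tfrac54\delta_ks_k<s_k.$$
This point belongs to $C$, so it equals $u^k$. The new constraint in Step 5 reads
$$s(w)-\frac{d'}d\,t(w)\le s_{k+1},\qquad\text{where }\ s_{k+1}:=s_k-\frac{d^2+d'^2}{2d}.$$
Here $0<s_k-d\le s_{k+1}\le s_k-d/2$.

The convex set $C_k$ contains $p$ and $s_ke$, so $s_{k+1}e\in C_{k+1}$. For $w\in C_{k+1}$ we have $s(w)-s_{k+1}\le t(w)$ and $t(w)\ge0$. Hence
$$\langle x^0-s_{k+1}e,\ w-s_{k+1}e\rangle=(1-s_{k+1})(s(w)-s_{k+1})-t(w)\le0.$$
This proves (10). Thus every run converges to $0\ne p$. □

A set with empty interior need not have a segment in a supporting hyperplane. In this case we use a new, nearly supporting hyperplane at each step.

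**Proposition 3.5.** *Let $H$ be separable, $\omega'(0)=\infty$ and $\operatorname{int}C=\emptyset$. Then the conclusions of Proposition 3.4 hold. Moreover, one can arrange that $x^0\in C$ and that there is only one run.*

*Proof.* Use Lemma 2.5(b), and put
$$b=\frac{1-\mu}4,\qquad x^0=be,\qquad\bar z=\mu p,\qquad S=P_{[p,0]},$$
$$\varphi_0(x)=a|1+s(x)|+\|x-p\|_*^2.$$
We construct a sequence of iterates together with functions $\varphi_k=\varphi_0+\psi_1+\dots+\psi_k$. Each $\psi_j$ will be continuously differentiable on $H$, with $0\le\psi_j\le2^{-j}$ on $C$. Afterwards we check that this sequence is the run for the limit function.

*The induction.* Suppose that the steps $j<k$ have been constructed and satisfy $\|u^j\|<\|x^j\|$. Define $C_k$ and $x^k$ as in Algorithm 3.1. Then $C_k$ contains $\tau e$ for all small $\tau\ge0$. Hence $x^k\ne0$, and the projection inequality at $0$ gives $\|x^k\|^2\le b\,s(x^k)$. Thus $s(x^k)>0$, $\|x^k\|\le b$, and Step 2 gives $v^k=(1-\delta_k)x^k$.

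Let $y^k$ minimize $\varphi_0+\frac1{2\lambda_k}\|\cdot-v^k\|^2$ on $C$, and put $z^k=(1-\mu)v^k+\mu y^k$. By (2), the minimizer corresponding to $v=0$ is $p$. So Lemma 2.2 gives $\|y^k-p\|^2\le\langle y^k-p,v^k\rangle$. Since $z^k-\bar z=(1-\mu)v^k+\mu(y^k-p)$, we obtain $\langle z^k-\bar z,v^k\rangle>0$ and
$$\|y^k-p\|\le b,\qquad0<\|z^k-\bar z\|\le\|x^k\|\le b. \tag{11}$$
In particular, $1+s(z^k)\ge3b$, so $\varphi_{k-1}$ is differentiable at $z^k$.

If $z^k$ equals an earlier $z^j$, put $\psi_k=0$ and $U_k=\emptyset$. Otherwise make the following choices, in order.

1. Put $M_k=2\|\nabla\varphi_{k-1}(z^k)\|+2K/\|z^k-\bar z\|$.
2. Choose $\epsilon_k\in(0,2^{-k}]$ such that $\min\{\epsilon_k,(M_k+1)r\}\le2^{-k}\omega(r)$ for all $r\ge0$, and
$$\sqrt{2^k\epsilon_k}\le\tfrac12\min\big\{\|z^k-w\|_*:\ w\in\{\bar z,z^1,\dots,z^{k-1}\}\big\}. \tag{12}$$
3. Choose an affine function $t_k$ with $\|\nabla t_k\|=1$, $t_k\ge0$ on $C$ and $t_k(z^k)\le\epsilon_k/(2M_k)$.

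Then define
$$r_k(x)=\epsilon_k-2^{-k}\|x-z^k\|_*^2-M_kt_k(x),\qquad\psi_k=\frac{(r_k)_+^2}{2\epsilon_k},$$
$$U_k=\{x\in C:\ \|x-z^k\|_*^2\le2^k\epsilon_k\}.$$
On $C$ we have $r_k\le\epsilon_k$, $0\le\psi_k\le\epsilon_k$ and $\|\nabla\psi_k\|\le M_k+1$. Both $\psi_k$ and $\nabla\psi_k$ vanish on $C\setminus U_k$. Since $r_k(z^k)\ge\epsilon_k/2$, we also have $\|\nabla\psi_k(z^k)\|\ge M_k/2$.

Put $g^k=\nabla\varphi_k(z^k)$. Then
$$\|g^k\|\ge\frac K{\|z^k-\bar z\|}\ge\frac K{\|x^k\|}. \tag{13}$$
This also holds when $z^k$ repeats an earlier point, because by (12) the gradient there has not changed since its first occurrence.

By (11),
$$\frac9{4\rho}\le2ab-b^2\le\varphi_k(z^k)-\varphi_0(y^k)\le2a+5. \tag{14}$$
Define $u^k$ by (4), with $\theta_k=\frac\mu{1-\mu}(\varphi_k(z^k)-\varphi_0(y^k))$. As in (7), $\gamma_k\theta_k\le\underline\delta K/8$, so (13) gives $\|u^k-v^k\|\le\underline\delta\|x^k\|/8$. Hence
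$$\|u^k\|<\|x^k\|,\qquad\|u^k-x^k\|\ge\underline\delta\|x^k\|/2,$$
and the induction continues.

By Lemma 2.3, $\{x^k\}$ converges, so $\|u^k-x^k\|\le2\|x^{k+1}-x^k\|\to0$. Therefore $x^k\to0$ and $z^k\to\bar z$.

*The limit function.* Put $\varphi=\varphi_0+\sum_k\psi_k$ on $C$. The series converges uniformly, so $\varphi$ is sequentially weakly continuous. Each $\psi_k$ has modulus $2^{-k}\omega$ on $C$, so $f$ is $\omega$-continuous.

For a nonzero term of the series, $r_k\le\epsilon_k$ gives
$$\psi_k=\max_{0\le\tau\le1}\big(\tau r_k-\tfrac12\tau^2\epsilon_k\big)\quad\text{on }C.$$
It follows that $\psi_k+2^{-k}\|\cdot-p\|_*^2$ is a maximum of convex functions on $C$. Since $\sum_k2^{-k}=1$, each function $\varphi_k-a|1+s|$ is convex on $C$. It is also differentiable. Hence each $\varphi_k$ is convex and subdifferentiable on $C$, and $\varphi$ is convex.

By (12),
$$U_k\subset\big\{x:\ 0<\|x-\bar z\|_*\le\tfrac32\|z^k-\bar z\|\big\}. \tag{15}$$
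Thus $\bar z$ belongs to no $U_k$, and every other point has a neighborhood meeting only finitely many $U_k$. At each point of $C$, the function $\varphi$ therefore equals one of its minorants $\varphi_k$, and is subdifferentiable there.

By (15) and (11), $1+s\ge5b/2$ on every $U_k$. So neither $p$ nor any $y^j$ belongs to a set $U_k$. In particular, $p$ is the unique minimizer of $\varphi$. Since $Fix(S)=[p,0]$, the pair is admissible and satisfies (a) and (b).

*The run.* We have $\varphi\ge\varphi_0$, with equality at $y^k$. So $y^k$ is also the minimizer in Step 3 for $\varphi$. By (12) and (15), $\varphi=\varphi_k$ on a neighborhood of $z^k$ in $C$. Since $\|v^k-y^k\|\le1+2b\le3/2$, inequality (14) shows that the first trial in (3) succeeds.

Finally, $z^k=(1-\mu)(1-\delta_k)x^k+\mu y^k$ has the form $\tau x$ with $x\in C$ and $0<\tau<1$. By Lemma 2.5(b),
$$\partial_2f(z^k,z^k)=\nabla\varphi_k(z^k)+N_C(z^k)=\{g^k\}.$$
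The constructed sequence is thus the only run, and it converges to $0\ne p$. □

**Theorem 3.1.** *Let $H$ be separable, let $C$ be closed and convex with dense affine hull, and let $\omega$ be a modulus. Fix $L\ge1$, $\gamma\in(0,2)$, $\mu\in(0,1)$ and any sequences satisfying (i)–(iii). The following are equivalent.*

(a) *$C$ is strictly convex, or $\omega'(0)<\infty$.*

(b) *For every admissible pair with $f$ $\omega$-continuous and every $x^0\in H$, the least-norm run converges strongly to $P_\Omega[x^0]$.*

(c) *For every such pair and every $x^0\in H$, some run has a weak cluster point in $Sol(f,C)$.*

*Moreover, all runs, for all admissible pairs and all $x^0\in H$, converge strongly to $P_\Omega[x^0]$ if and only if $C$ is strictly convex.*

*Proof.* Proposition 3.3 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, Proposition 3.4 or 3.5 shows that (c) fails. The last assertion follows from Proposition 3.3 and the same examples with $\omega(r)=\sqrt r$. □

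In these examples, replacing $S$ by the identity does not change the solution set of (1). In finite dimensions it does change the outcome. The proof below uses the closed-cone argument of semi-infinite programming (see [6]) to show that a wrong limit would be reached after finitely many steps.

**Theorem 3.2.** *Let $\dim H<\infty$, $\operatorname{int}C\neq\emptyset$, and let $(f,I)$ be admissible. Then every run of Algorithm 3.1 with $S=I$ converges to $P_{Sol(f,C)}[x^0]$.*

*Proof.* Here $v^k=x^k$. Suppose that $\bar x\notin Sol(f,C)$, and fix $p\in Sol(f,C)$. No $x^k$ is a solution, since $x^k\in Sol(f,C)\subset C_\infty$ would imply $x^k=\bar x$. Hence (5) gives $\|u^k-p\|<\|x^k-p\|$. In particular, $u^k\ne x^k$ and $x^k\notin C_{k+1}$, so
$$x^k\ne\bar x\quad\text{for all }k\ge1. \tag{16}$$
The constraint added at step $k$ is $h_k\le0$, where
$$h_k(w)=\Big\langle\nu^k,\ w-\frac{x^k+u^k}2\Big\rangle,\qquad\nu^k=\frac{x^k-u^k}{\|x^k-u^k\|}.$$
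Note that $h_k(p)<0$.

Let $\mathbb B(c,2r)\subset C$. By Proposition 3.2, for all large $k$ and all $w\in\mathbb B(c,r)$,
$$\langle g^k,w-z^k\rangle\le f\big(z^k,w+rg^k/\|g^k\|\big)-r\|g^k\|<0.$$
By (5), $h_k\le0$ on $\mathbb B(c,r)$ for all large $k$. This has two consequences. First, since $c\in\operatorname{int}C$ is arbitrary, every cluster point of $\{\nu^k\}$ belongs to $N_C(\bar x)$. Second, $C_\infty$ contains the ball $(1-\tau)p+\tau\mathbb B(c,r)$ for small $\tau>0$, because $p$ satisfies the finitely many earlier constraints strictly. Fix $\hat c\in\operatorname{int}C_\infty$.

Consider
$$E=\{\nu\in N_C(\bar x):\|\nu\|=1\}\cup\{\nu^k:h_k(\bar x)=0\}.$$
This set is compact by the first consequence. Its elements are unit normals to $C_\infty$ at $\bar x$, so $\langle\nu,\hat c-\bar x\rangle<0$ on $E$. Thus $\operatorname{conv}E$ is compact and omits the origin, and the convex cone generated by $E$ is closed.

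We claim that $x^0-\bar x$ belongs to this cone. Otherwise, separation gives $d$ with $\langle x^0-\bar x,d\rangle>0$ and $\langle\nu,d\rangle\le0$ on $E$. Adding a small positive multiple of $\hat c-\bar x$, we may assume that $\langle\nu,d\rangle<0$ on $E$.

The open ray $\{\bar x+\tau d:\tau>0\}$ meets $C$, since separating the two sets would give a unit normal $\nu\in N_C(\bar x)$ with $\langle\nu,d\rangle\ge0$. For all large $k$ we have $\langle\nu^k,d\rangle<0$, so $h_k\le0$ on the whole ray. Each of the finitely many other indices satisfies $h_k(\bar x)<0$ or $\nu^k\in E$. Therefore $\bar x+\tau d\in C_\infty$ for small $\tau>0$. This contradicts $\bar x=P_{C_\infty}[x^0]$ and proves the claim.

Hence $x^0-\bar x$ is a finite nonnegative combination of elements of $E$. It belongs to $N_{C_k}(\bar x)$ for some $k$, and so $x^k=\bar x$. This contradicts (16). □

**Remark 3.1.** In Proposition 3.4 the initial point lies outside $C$, as Step 1 permits. That example depends on the parameters only through $\mu,\rho,\underline\delta$. The example of Proposition 3.5 depends on the parameter sequences themselves.

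**Remark 3.2.** If $\omega(r)=r\log(1/r)$ near zero, the bifunctions in the examples are Hölder continuous of every order below one on bounded sets. They are also monotone and satisfy $f(x,y)+f(y,z)=f(x,z)$. So the Lipschitz-type condition used for extragradient methods in [5, 10] holds with arbitrarily small constants, and it does not prevent the failure.

## 4. Conclusion

For closed convex sets with dense affine hull in a separable Hilbert space, the convergence theorem of Yu and Liou holds precisely on the strictly convex ones. On every other such set, Lipschitz continuity on bounded sets in the second variable is the exact regularity threshold. At that threshold, least-norm subgradients suffice. Under any weaker modulus, there is a problem on which every choice of subgradients fails. In finite dimensions the failure requires the fixed point step, and it can occur even when the fixed point constraint is redundant.
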